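# A quadratic variation criterion and its application to the estimation of risk functionals from associated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Newman's theorem, the sample mean of a stationary associated sequence is asymptotically normal whenever the variance is finite and the covariances are summable. We ask which distortion risk functionals share this property. We consider Lipschitz distortion functions whose derivative has at most countably many discontinuities, and marginal distributions with unique quantiles at these levels. In this setting the plug-in estimator is $\sqrt n$-asymptotically normal around the true value for all such sequences if and only if the normalized second differences of the distortion function have uniformly bounded square sums. The criterion covers all concave Lipschitz distortions, and applies even to data for which the weighted empirical process convergence required by the modified functional delta method fails. We also show that covariances of order $k^{-\nu}$, $\nu>1$, and a $\beta$-Hölder derivative, $0<\beta\le1$, guarantee the central limit theorem exactly when $\nu(1+\beta)>3/2$. Under the conditions of Beutner and Zähle on the distortion function and the marginal tails, the exact requirement is $\nu>3/2$.

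*AMS subject classifications:* 60F05, 62G20, 62G30, 62M10

*Keywords:* Association; Central limit theorem; Distortion risk measure; L-statistic; Functional delta method; Quadratic variation

## 1. Introduction

The subject of this article is the plug-in estimator of

$$\rho_g(F):=\int_{-\infty}^0 g(F(t))\,dt-\int_0^\infty\big(1-g(F(t))\big)\,dt. \tag{1}$$

Here $F$ is a distribution function (df) and $g$ is a distortion function, i.e. a nondecreasing function on $[0,1]$ with $g(0)=0$ and $g(1)=1$. All our distortion functions will be Lipschitz. If $F_n$ is the empirical df of $X_1,\dots,X_n$, then $-\rho_g(F_n)$ is an L-statistic with score function $g'$. For independent data its asymptotic normality was studied by Stigler [14] and, for regularly varying scores, characterized by Mason and Shorack [10].

Beutner and Zähle [1] treated dependent data by a modified functional delta method (FDM), whose input is the weak convergence of $\sqrt n(F_n-F)$ in a weighted sup-norm; see also [7]. At the end of their Section 3.3 they observe that the method applies to associated sequences, such as squared ARCH($\infty$) processes. We determine how far this application can be improved.

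A sequence is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance [5]. We call $(X_i)_{i\ge1}$ a *Newman sequence* if it is strictly stationary, associated and square integrable, and

$$\sum_{k\ge1}c_k<\infty,\qquad c_k:=\operatorname{Cov}(X_1,X_{1+k}). \tag{2}$$

Newman [12] proved that then $\sqrt n(\bar X_n-\mathbb EX_1)\xrightarrow{d}N(0,c_0+2\sum_{k\ge1}c_k)$. This is the case $g(x)=x$ of

$$\sqrt n\big(\rho_g(F_n)-\rho_g(F)\big)\xrightarrow{d}N(0,\sigma^2), \tag{3}$$

where $F$ is the df of $X_1$ and $\sigma^2$ is given in (7) below.

For other $g$, the route through the empirical process asks for much more than (2). The weighted limit theorem of Shao and Yu [13], on which [1] relies, requires for uniform marginals that $c_k=O(k^{-\nu})$ with $\nu>(3+\sqrt{33})/2\approx4.37$. Without weights, Louhichi [9] reached $\nu>4$, and Demichev [4] relaxed this under assumptions on the bivariate laws. Weaker conditions suffice for convergence in $L^2$ [11]. Related work on U-statistics [6] uses bounds for covariances of indicators that require a bounded density [3]. All applications in [1] moreover assume at least that

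$$F(t)(1-F(t))=O(|t|^{-\gamma})\quad\text{as }|t|\to\infty,\qquad\text{for some }\gamma>2. \tag{4}$$

We first consider distortion functions whose derivative has at most countably many discontinuities, and df with unique quantiles at these levels. In Section 2 we show that $\rho_g(F_n)$ is then asymptotically normal around its *expectation* for every Newman sequence. The only obstacle to (3) is therefore the bias. Our main result, Theorem 2.3, states that (3) holds for all these sequences if and only if a quadratic variation $V(g)$, formed from second differences, is finite. Neither a density, nor (4), nor a rate in (2) is needed.

In Section 3 we construct the examples that prove necessity, and we find the exact polynomial covariance rates for rougher $g$. Sufficiency rests on a bias inequality for random df, proved in Section 4. The Appendix contains two covariance estimates.

In financial terms, $\rho_g$ is a coherent risk measure when $g$ is concave, and every concave Lipschitz $g$ passes our test. For instance, $g(x)=(x/\alpha)\wedge1$ gives the Average Value-at-Risk. Its plug-in estimator thus satisfies (3) for every Newman sequence with a unique $\alpha$-quantile.

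## 2. Quadratic Zygmund variation, and the asymptotic distribution of $\rho_g(F_n)$

For an interval $I\subset[0,1]$ with endpoints $a\le b$ and length $|I|$, put

$$\Delta_g(I):=g(a)-2g\Big(\frac{a+b}2\Big)+g(b),\qquad \omega_g(I):=\frac{|\Delta_g(I)|}{|I|}\qquad(0/0:=0).$$

**Definition 2.1** (*Quadratic Zygmund Variation*). For a continuous function $g$ on $[0,1]$ let

$$V(g):=\sup\Big(\sum_j\omega_g(I_j)^2\Big)^{1/2},$$

where the supremum runs over all finite families of closed intervals in $[0,1]$ with disjoint interiors.

Variations of this type are familiar in approximation theory; cf. [2]. We work under the following conditions.

(a) $g$ is a distortion function with $g(x)=\int_0^xg'(u)\,du$, where $0\le g'\le M<\infty$ and the set $E_g$ of discontinuities of $g'$ in $(0,1)$ is at most countable.

(b) No value in $E_g$ is attained by $F$ more than once.

We use some standard facts. Independent variables are associated. Association is preserved under independent unions, under maps that are all nondecreasing or all nonincreasing, and under limits in distribution [5]. For square integrable $A,B$ and Lipschitz $\varphi,\psi$, Hoeffding's identity (cf. [8,12]) reads

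$$\operatorname{Cov}(\varphi(A),\psi(B))=\iint\varphi'(a)\psi'(b)\operatorname{Cov}(1_{\{A>a\}},1_{\{B>b\}})\,da\,db. \tag{5}$$

If $(A,B)$ is associated, the left-hand side is thus at most $\operatorname{Lip}(\varphi)\operatorname{Lip}(\psi)\operatorname{Cov}(A,B)$ in modulus.

For a Newman sequence and $k\ge0$, set $H_k(s,t):=\operatorname{Cov}(1_{\{X_1\le s\}},1_{\{X_{1+k}\le t\}})\ge0$ and $H_{-k}(s,t):=H_k(t,s)$. The function $\Gamma:=\sum_{k\in\mathbb Z}H_k$ satisfies

$$0\le n\operatorname{Cov}(F_n(s),F_n(t))\le\Gamma(s,t),\qquad\iint\Gamma(s,t)\,ds\,dt=c_0+2\sum_{k\ge1}c_k<\infty. \tag{6}$$

Notice that (6) does not exclude $\Gamma(t,t)=\infty$. The asymptotic variance in (3) is

$$\sigma^2:=\iint g'(F(s))\,\Gamma(s,t)\,g'(F(t))\,ds\,dt. \tag{7}$$

The first result is a counterpart for associated data of Stigler's theorem [14].

**Theorem 2.2** (*Asymptotic Normality Around the Mean*). *If $(X_i)$ is a Newman sequence and* (a), (b) *hold, then*
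$$\sqrt n\big(\rho_g(F_n)-\mathbb E\rho_g(F_n)\big)\xrightarrow{d}N(0,\sigma^2).$$

**Proof.** Put $\varphi_t(x):=g(x)-g(F(t))-g'(F(t))(x-F(t))$ and $\chi(x):=\int g'(F(t))(1_{\{x\le t\}}-F(t))\,dt$. Then

$$\rho_g(F_n)-\rho_g(F)=\frac1n\sum_{i=1}^n\chi(X_i)+R_n,\qquad R_n:=\int\varphi_t(F_n(t))\,dt. \tag{8}$$

Since $\chi$ is nonincreasing and Lipschitz, $(\chi(X_i))$ is a centered Newman sequence. By Newman's theorem and (5), $n^{-1/2}\sum_{i\le n}\chi(X_i)\xrightarrow{d}N(0,\sigma^2)$.

The variable $\int|F_n-F|\,dt$ is square integrable, so Fubini's theorem gives

$$n\operatorname{Var}R_n=\iint n\operatorname{Cov}\big(\varphi_s(F_n(s)),\varphi_t(F_n(t))\big)\,ds\,dt.$$

By (5) and (6) the integrand is dominated by $M^2\Gamma$. It vanishes if $F(s)\in\{0,1\}$. For all other $s$ outside a countable set, $F$ is continuous at $s$ and $g'$ is continuous at $F(s)$. For these $s$, Lemma A.1 shows that the integrand tends to $0$ whenever $\Gamma(s,t)<\infty$. Hence $n\operatorname{Var}R_n\to0$. □

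Under the assumptions of Theorem 2.2, therefore, (3) holds if and only if the bias is $o(n^{-1/2})$. Likewise, the left-hand side of (3) is tight if and only if the bias is $O(n^{-1/2})$.

**Theorem 2.3** (*Characterization*). *For $g$ satisfying* (a)*, the following are equivalent.*

(i) *$V(g)<\infty$.*

(ii) *The convergence* (3) *holds for every Newman sequence whose df satisfies* (b).

(iii) *The sequence $\sqrt n(\rho_g(F_n)-\rho_g(F))$ is tight for every bounded Newman sequence whose df is continuous and satisfies* (b).

**Example 2.4.** The number $2\omega_g(I)$ is the distance between the averages of $g'$ over the two halves of $I$. Thus $V(g)<\infty$ whenever $g'$ has finite 2-variation. This includes all concave Lipschitz $g$, and all $g$ whose derivative is Hölder continuous of order $1/2$. By Theorem 3.3, no smaller Hölder exponent suffices. ◇

**Proof of Theorem 2.3.** Clearly (ii) implies (iii). That (iii) implies (i) is shown in Section 3.2. Assume (i). To obtain (ii), it suffices to prove

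$$\sqrt n\int\big|\mathbb Eg(F_n(t))-g(F(t))\big|\,dt\to0. \tag{9}$$

If $g$ is differentiable at $F(t)$, then $|\varphi_t(x)|\le\eta|x-F(t)|+C_{\eta,t}|x-F(t)|^2$ for every $\eta>0$. For such $t$,

$$\Gamma(t,t)<\infty\quad\text{implies}\quad\sqrt n\,\mathbb E|\varphi_t(F_n(t))|\to0. \tag{10}$$

Let $P_1,P_2,\dots$ be those level sets $\{F=u\}$, $0<u<1$, that have positive length. They are bounded intervals, and $1_{\{X_i\le s\}}=1_{\{X_i\le t\}}$ almost surely for $s,t\in P_j$. So $\Gamma$ is constant on $P_j\times P_j$, and hence finite there. The integrand in (9) is constant on $P_j$ and equals $|\mathbb E\varphi_t(F_n(t))|$. By (b) and (10), each $P_j$ contributes $o(1)$ to (9).

Next let $F_n'$ be an independent copy of $F_n$, and let $s<t$. The variables $A:=F_n(s)$ and $B:=F_n(t)$ are associated, and $A\le B$. For $b<a$ we therefore have $\operatorname{Cov}(1_{\{A>a\}},1_{\{B>b\}})=\mathbb P(A>a)\mathbb P(B\le b)$. Integration gives

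$$\tfrac12\,\mathbb E\big(F_n(s)-F_n'(t)\big)_+^2=\iint_{b<a}\operatorname{Cov}(1_{\{A>a\}},1_{\{B>b\}})\,da\,db\le\operatorname{Cov}(A,B)\le\frac{\Gamma(s,t)}n. \tag{11}$$

If $F(s)<F(t)$, pick $x$ strictly between these values. As $\{b<a\}\subset\{a>x\}\cup\{b<x\}$, the double integral is at most $\operatorname{Cov}(A\vee x,B)+\operatorname{Cov}(A,B\wedge x)$. By Lemma A.1, this is $o(1/n)$ for almost all such $(s,t)$. If $F(s)=F(t)\in\{0,1\}$, it vanishes.

Now apply Theorem 4.1 to $Y=F_n$ on the set $T=\mathbb R\setminus(P_1\cup\dots\cup P_m)$. By (11) and dominated convergence, the upper limit of the expression in (9) is at most

$$C\,V(g)\Big(\sum_{j>m}\iint_{P_j\times P_j}\Gamma(s,t)\,ds\,dt\Big)^{1/2}.$$

Letting $m\to\infty$ proves (9). □

**Remark 2.5.** Theorem 4.1 and the first inequality in (11) also give a finite sample bound. For associated, identically distributed, square integrable $X_1,\dots,X_n$,

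$$|\mathbb E\rho_g(F_n)-\rho_g(F)|\le C\,V(g)\,(\operatorname{Var}\bar X_n)^{1/2}$$

with a universal constant $C$. ◇

## 3. Examples

### 3.1. Cascades of associated uniform variables

We construct sequences in which many small pieces of the marginal distribution are displaced, independently of each other and for long periods. In the variance of the sample mean these displacements add up in squares. In the bias of $\rho_g(F_n)$ they can add up linearly.

A *cascade* of depth $0$ is an i.i.d. sequence $U^0$ of uniform variables on $(0,1]$. Given a cascade $U$, we obtain a cascade $U'$ of the next depth by adding a *layer* $(\mathcal I,N)$. Here $N\in\mathbb N$, and $\mathcal I$ is a finite family of disjoint intervals $(a,b]\subset(0,1]$. For each $I\in\mathcal I$, let $(\varepsilon_I(i))_{i\ge1}$ be a stationary Markov chain on $\{-1,1\}$ that switches with probability $1/(4N)$ at each step. These chains are independent of each other and of $U$. If $U_i\in I=(a,b]$, set

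$$U_i':=\begin{cases}(U_i+b)/2,&\varepsilon_I(i)=1,\\ (U_i+a)/2,&\varepsilon_I(i)=-1.\end{cases}$$

If $U_i$ lies in no interval of $\mathcal I$, set $U_i':=U_i$.

The chains have correlations $r^{|k|}$, where $r:=1-1/(2N)$ and $\sum_{k\in\mathbb Z}r^{|k|}=4N-1$. The average $\bar\varepsilon_I:=N^{-1}\sum_{i\le N}\varepsilon_I(i)$ has a symmetric law, and $\mathbb P(|\bar\varepsilon_I|=1)\ge3/4$.

**Lemma 3.1.** *Every cascade $U$ is strictly stationary and associated, with uniform marginals. There are $K<\infty$ and $\kappa\in(0,1)$ such that $(U_1,U_{1+k})$ has a density $p_k$ with $|p_k-1|\le K\kappa^k$ for all $k\ge1$. For each $k$, the map $f\mapsto\operatorname{Cov}(f(U_1),f(U_{1+k}))^{1/2}$ is a seminorm on the bounded Borel functions.*

**Proof.** A layer clearly preserves stationarity and uniform marginals. Each sign chain can be generated from its initial state and i.i.d. variables $\zeta_i\in\{-1,0,1\}$, by moving to $\zeta_i$ if $\zeta_i\ne0$ and staying otherwise. This rule is nondecreasing in all inputs. Also $U_i'$ is nondecreasing in $U_i$ and in the signs. Association follows.

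Let $m$ be the depth, and $\Xi_i$ the vector of all signs at time $i$. Then $U_i$ is the image of $U_i^0$ under an increasing, piecewise affine map with slopes at least $2^{-m}$, determined by $\Xi_i$. Given all signs, the $U_i$ are thus independent with densities $\pi_{\Xi_i}\le2^m$, and $p_k(u,v)=\mathbb E[\pi_{\Xi_1}(u)\pi_{\Xi_{1+k}}(v)]$. The finite Markov chain $(\Xi_i)$ has a symmetric, positive semidefinite transition matrix with positive entries. This gives the last two assertions. □

We record four formulas. First, for bounded $f$ we can write $f(U_i')=\bar f(U_i)+\sum_I\varepsilon_I(i)f_I(U_i)$. Here $\bar f(u)$ is the average of $f$ over the two possible images of $u$, and

$$f_I(u):=\tfrac12\big[f(\tfrac{u+b}2)-f(\tfrac{u+a}2)\big]1_I(u).$$

Hence, for $k\ge0$,

$$\operatorname{Cov}(f(U_1'),f(U'_{1+k}))=\operatorname{Cov}(\bar f(U_1),\bar f(U_{1+k}))+r^k\sum_{I\in\mathcal I}\mathbb E[f_I(U_1)f_I(U_{1+k})]. \tag{12}$$

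Second, for $t\in I=(a,b]$ put $\Lambda(t):=(t-a)\wedge(b-t)$. Then $U_i'\le t$ if and only if $U_i\le t-\varepsilon_I(i)\Lambda(t)$. Conditioning on the new signs and using Lemma 3.1, we see that the empirical df $G_N$ of $U_1',\dots,U_N'$ satisfies

$$G_N(t)=t-\bar\varepsilon_I\Lambda(t)+e(t),\qquad\mathbb E\,e(t)^2\le K'/N. \tag{13}$$

The constant $K'$ depends on $U$, but not on the new layer.

Third, let $Z$ be a bounded stationary sequence with df $F$ and empirical df $F_n$. For Lipschitz $h$ on $[0,1]$ put

$$b_n(h,Z):=\int\big(\mathbb Eh(F_n(t))-h(F(t))\big)\,dt.$$

This is linear in $h$ and vanishes for affine $h$, and $b_n(g,Z)$ is the bias of $\rho_g(F_n)$. Moving every observation by at most $\eta$ changes both $F_n$ and $F$ by at most $\eta$ in $L^1(\mathbb R)$. Thus

$$|b_n(h,Z)-b_n(h,\tilde Z)|\le2\operatorname{Lip}(h)\sup_i\|Z_i-\tilde Z_i\|_\infty. \tag{14}$$

Fourth, let $U$ be a cascade with empirical df $G_n$, and let $f=\sum_jw_j1_{(x_j,1]}$ be a finite sum with $w_j\ge0$. Then

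$$b_n(h,f(U))=\sum_jw_j\big(\mathbb Eh(G_n(x_j))-h(x_j)\big). \tag{15}$$

This expression is additive in $f$, and by Lemma 3.1 it is $O(n^{-1/2})$.

### 3.2. Distortion functions with $V(g)=\infty$

**Proof of (iii) ⇒ (i) in Theorem 2.3.** Suppose $V(g)=\infty$. We use a gliding hump argument. Fix a dense sequence $(d_m)$ in $(0,1)\setminus E_g$. For a stationary sequence $Z$ let

$$\|Z\|_*:=\sup_n\big(n^{-1}\operatorname{Var}(Z_1+\dots+Z_n)\big)^{1/2}.$$

This obeys the triangle inequality. If $Z$ is associated, then $\|Z\|_*^2$ is the sum of its covariances over all lags in $\mathbb Z$.

Starting from $U^0$, $Q_0:=0$ and $N_0:=1$, we construct cascades $U^m$, integers $N_m>N_{m-1}$ and nondecreasing step functions $Q_m=Q_{m-1}+f_m$. The sequences $X^m:=Q_m(U^m)$ will satisfy $X^m=X^{m-1}+f_m(U^m)$ and

$$\|f_m(U^m)\|_*\le2^{1-m},\qquad\|f_m\|_\infty\le2^{-m}N_{m-1}^{-1/2},\qquad\sqrt{N_m}\,|b_{N_m}(g,X^m)|\ge m. \tag{16}$$

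*Choice of the intervals.* By (15), $A:=\sup_n\sqrt n|b_n(g,X^{m-1})|$ is finite. Let $S$ consist of $d_m$ and the jump points of $Q_{m-1}$. Take a family as in Definition 2.1 with a very large square sum, and modify it as follows.

1. Discard the intervals that meet $S$. There are at most $2\,\#S$ of them, and each has $\omega_g\le M$.
2. Shorten the others slightly, so that their midpoints $x_I$ avoid the countable set $E_g$.
3. Replace each interval by a concentric subinterval that maximizes $|\Delta_g|$. This does not decrease $\omega_g$.
4. Keep either those with $\Delta_g>0$ or those with $\Delta_g<0$, whichever have the larger square sum, and remove their left endpoints.

We obtain a family $\mathcal I$ for which $\Omega:=(\sum_{I}\omega_g(I)^2)^{1/2}$ exceeds $2^{m+2}(A+m)$. Put $w_I:=2^{-m}\omega_g(I)/(\Omega|I|)$, so that

$$\sum_Iw_I^2|I|^2=4^{-m},\qquad\sum_Iw_I|\Delta_g(I)|=2^{-m}\Omega.$$

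Let $U^m$ arise from $U^{m-1}$ by the layer $(\mathcal I,N)$, and set

$$f_m:=N^{-1/2}\sum_Iw_I1_{(x_I,1]}+N^{-1}1_{(d_m,1]}.$$

Since $Q_{m-1}$ is constant on each $I$, we have $Q_{m-1}(U^m)=X^{m-1}$. We show that (16) holds with $N_m=N$ for all large $N$.

*Variance.* Apply (12) to $f=f_m$. Here $\|\bar f\|_\infty=O(N^{-1/2})$ and $f_I=\frac12N^{-1/2}w_I1_I$. Summing over all lags and using Lemma 3.1 for $U^{m-1}$ gives

$$\|f_m(U^m)\|_*^2=\frac{4N-1}{4N}\sum_Iw_I^2|I|^2+O(1/N)\longrightarrow4^{-m}.$$

*Bias.* By (13) and (15),

$$\sqrt N\,b_N(g,f_m(U^m))=\sum_Iw_I\big(\mathbb Eg(x_I-\bar\varepsilon_I|I|/2)-g(x_I)\big)+O(N^{-1/2}).$$

By symmetry, the bracket equals $\frac12\mathbb E\Delta_g(I^*)$, where $I^*$ is concentric with $I$ and has length $|\bar\varepsilon_I||I|$. We have $\Delta_g(I^*)=\Delta_g(I)$ with probability at least $3/4$, and always $|\Delta_g(I^*)|\le|\Delta_g(I)|$ by step 3. So the bracket has the sign of $\Delta_g(I)$ and modulus at least $|\Delta_g(I)|/4$. By step 4, the sum has modulus at least $2^{-m-2}\Omega>A+m$. Additivity in (15) now yields (16) for large $N$.

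*The limit.* By (16), $X^m$ converges uniformly to a bounded, stationary, associated sequence $X$ with $\|X\|_*\le2$. Thus $X$ is a Newman sequence. Its quantile function is the uniform limit $Q$ of the $Q_m$. The jumps of $Q$ are dense and avoid $E_g$, so $F$ is continuous and satisfies (b). Finally $|X_i-X_i^m|\le N_m^{-1/2}$, and (14) gives

$$\sqrt{N_m}\,|b_{N_m}(g,X)|\ge m-2M.$$

By Theorem 2.2, (iii) fails. □

### 3.3. Polynomially decaying covariances

When $V(g)=\infty$, faster decay of the covariances can restore (3).

**Theorem 3.2** (*Asymptotic Normality*). *Let $(X_i)$ be a Newman sequence and $g$ a Lipschitz distortion function. Then* (3) *holds in each of the following cases.*

(i) *$g'$ is $\beta$-Hölder continuous for some $\beta\in(0,1]$, and $c_k=O(k^{-\nu})$ with $\nu(1+\beta)>3/2$.*

(ii) *$g$ is differentiable at $F(t)$ for almost every $t$ with $0<F(t)<1$, condition* (4) *holds, and $\sum_kc_k^{2/3}<\infty$.*

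The differentiability requirement in (ii) follows from the assumptions of [1, Theorem 2.2]. The series converges if $c_k=O(k^{-\nu})$ with $\nu>3/2$.

**Proof.** (i) For $\beta\ge1/2$, use Theorem 2.3. For $\beta<1/2$ we may decrease $\nu$ so that $\nu<3/2$. With $p:=(1+\beta)/2$, Taylor's formula and Lemma A.2 bound the modulus of the bias by

$$C\int(\operatorname{Var}F_n(t))^p\,dt\le C'n^{-p}\Big(1+\sum_{k=1}^{n-1}c_k^{2/3}\Big)^p=O(n^{-\nu(1+\beta)/3})=o(n^{-1/2}).$$

Now apply Theorem 2.2.

(ii) Set $g':=0$ where $g$ is not differentiable. The linear term in (8) is treated as before. By Lemma A.2 and monotone convergence, $\int\Gamma(t,t)^{1/2}dt<\infty$. Since $\sqrt n\,\mathbb E|\varphi_t(F_n(t))|\le\operatorname{Lip}(g)\Gamma(t,t)^{1/2}$, (10) and dominated convergence give $\sqrt n\,\mathbb E|R_n|\to0$. □

Both exponents are exact, and (3) can fail at the critical values themselves.

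**Theorem 3.3** (*Sharpness*).

(i) *Let $\nu>1$, $\beta>0$ and $\nu(1+\beta)\le3/2$. Then* (3) *fails for some distortion function with $\beta$-Hölder derivative and some Newman sequence with uniform marginals and $c_k=O(k^{-\nu})$.*

(ii) *There are a continuously differentiable distortion function and a bounded Newman sequence, with continuous df and $c_k=O(k^{-3/2})$, for which $\sqrt n(\rho_g(F_n)-\rho_g(F))$ is not tight.*

**Proof.** Fix $\nu\in(1,3/2]$. Let $U^m$ arise from $U^{m-1}$ by the layer $(\mathcal I_m,N_m)$, where $\mathcal I_m$ is the partition of $(0,1]$ into intervals of length $\delta_m$, and $N_m:=\lceil\delta_m^{-3/\nu}\rceil$. The $\delta_m$ are negative integer powers of $2$ with $\delta_{m+1}\le\delta_m^2$. Each is chosen sufficiently small after the preceding layers have been fixed. The constants in the $O$-terms involving $\delta_m$ depend only on those preceding layers.

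Let $c_k^m$ be the covariances of $U^m$, and let $K,\kappa$ belong to $U^{m-1}$. If $0\le f\le1$ and $|f(u)-u|\le\delta_m$ for all $u$, then Lemma 3.1 gives

$$\operatorname{Cov}(f(U_1^{m-1}),f(U_{1+k}^{m-1}))\le c_k^{m-1}+2\delta_mK\kappa^k,\qquad k\ge1. \tag{17}$$

Use (12) for the identity, for which $f_I=(\delta_m/4)1_I$, and apply (17) to $\bar f$. We get

$$c_k^m\le c_k^{m-1}+3\delta_mK\kappa^k+\delta_m^3e^{-k/(2N_m)}.$$

Choose $\delta_m$ so that $3\delta_mK\kappa^k\le2^{-m}k^{-\nu}$ for all $k\ge1$. Since $\delta_m^3\le(2/N_m)^\nu$ and $N_{m+1}\ge2N_m$,

$$c_k^m\le k^{-\nu}\Big(1+\sum_l(2k/N_l)^\nu e^{-k/(2N_l)}\Big)\le C_\nu k^{-\nu}\qquad\text{for all }m,k\ge1. \tag{18}$$

The partitions are nested. Hence $U^m$ converges uniformly to a sequence $U$, and $|U_i-U_i^m|\le\delta_{m+1}$. By (18), $U$ is a Newman sequence with uniform marginals and covariances $O(k^{-\nu})$.

(i) Here $\nu<3/2$, and we may increase $\beta$ to $3/(2\nu)-1\in(0,1/2)$. Require also $2\pi\delta_m^\beta\le2^{-m}$, and put

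$$g(x):=x+\sum_mg_m(x),\qquad g_m(x):=\delta_m^{1+\beta}\big(\cos(2\pi x/\delta_m)-1\big).$$

This is a distortion function with $0\le g'\le2$. Its derivative is $\beta$-Hölder continuous, because $\sum_m\delta_m^\beta\min(1,\eta/\delta_m)\le C_\beta\eta^\beta$ for $\eta>0$.

Write $\delta=\delta_m$ and $N=N_m$, and note that $N^{-1/2}\le\delta^{1+\beta}$. By (14), $b_N(g,U)=b_N(g,U^m)+O(\delta^2)$. The function $\sum_{l>m}g_l$ contributes $O(\delta^2)$, as its sup-norm is at most $4\delta^2$. The smooth function $\sum_{l<m}g_l$ contributes $O(\delta^2+1/N)=O(\delta^2)$, by Taylor's formula and (13). For $g_m$, formula (13) gives

$$b_N(g_m,U^m)=\delta^{1+\beta}\,\mathbb E\Psi(\bar\varepsilon_I)+O(\delta^\beta N^{-1/2}),$$

where $I$ is any interval of $\mathcal I_m$ and

$$\Psi(y):=\int_0^1\cos\big(2\pi(x-y\min(x,1-x))\big)\,dx=\frac{y\sin(\pi y)}{\pi(1-y^2)}.$$

We have $\Psi\ge0$ on $[-1,1]$ and $\Psi(\pm1)=1/2$, so $\mathbb E\Psi(\bar\varepsilon_I)\ge3/8$. All error terms are $o(\delta^{1+\beta})$. If each $\delta_m$ is small enough, then $\sqrt{N_m}\,b_{N_m}(g,U)\ge1/4$ for every $m$. By Theorem 2.2, (3) fails.

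(ii) Take $\nu=3/2$, so that $N_m=\delta_m^{-2}$. Let $\tau_m(t):=\|1_{(0,t]}(U^m)\|_*$, which is continuous in $t$ by Lemma 3.1. For $f=1_{(0,t]}$ and $t\in I\in\mathcal I_m$ we have $\int|\bar f-f|\le\delta_m$ and $f_I=-\frac121_{(t-\Lambda(t),\,t+\Lambda(t)]}$, while the other intervals contribute nothing to the sum in (12). Summing (12) over all lags yields, uniformly in $t$,

$$\tau_m(t)^2=\tau_{m-1}(t)^2+\big(2\Lambda(t)/\delta_m\big)^2+O(\delta_m).$$

Since $\int_0^12\Lambda/\delta_m=1/2$, the triangle inequality in $\mathbb R^2$ gives

$$\int_0^1\tau_m\ge\Big(\Big(\int_0^1\tau_{m-1}\Big)^2+\frac14\Big)^{1/2}-O(\delta_m^{1/2}).$$

We can therefore choose the $\delta_m$ so that $(\int\tau_m)^2\ge m/8$. With $D_m:=\delta_m\mathbb Z\cap(0,1)$, we can also require that the Riemann sum $S_m:=\delta_m\sum_{x\in D_m}\tau_{m-1}(x)$ is at least $\int\tau_{m-1}-1$. Then $S_m\to\infty$.

Put $f_m:=\delta_m\sum_{x\in D_m}1_{(x,1]}$ and $Z^m:=f_m(U^{m-1})$. Nesting gives $Z^m=f_m(U^l)$ for all $l\ge m-1$. By (17) and (18), the covariances of $Z^m$ are at most $(C_\nu+1)k^{-3/2}$. We will take

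$$X:=\sum_{j\ge1}a_jZ^{m_j},\qquad 0<a_j\le2^{-j},\quad m_1<m_2<\cdots.$$

The $j$th partial sum $X^j$ is a nondecreasing step function of the cascade $U^{m_j-1}$. By the seminorm property in Lemma 3.1, its covariances obey the same bound. So $X$ is a $[0,1]$-valued Newman sequence with $c_k=O(k^{-3/2})$. Its quantile function $\sum_ja_jf_{m_j}$ is strictly increasing, so its df is continuous.

Starting with $n_0:=1$, set $a_j:=2^{-j}n_{j-1}^{-1/2}$ and choose $m_j$ with $a_jS_{m_j}>2j$. Let $h_j(x):=\operatorname{dist}(x,\delta_{m_j}\mathbb Z)$. In formula (15) for $b_n(h_j,X^j)$, all jump points are zeros of $h_j$, so all terms are nonnegative. For $x\in D_{m_j}$, Newman's theorem shows that $\sqrt n\,h_j(G_n(x))$ converges in law to the modulus of an $N(0,\tau_{m_j-1}(x)^2)$ variable. By Fatou's lemma,

$$\liminf_n\sqrt n\,b_n(h_j,X^j)\ge\sqrt{2/\pi}\;a_jS_{m_j}>j.$$

Choose $n_j>n_{j-1}$ with $\sqrt{n_j}\,b_{n_j}(h_j,X^j)\ge j$. As $|X_i-X_i^j|\le n_j^{-1/2}$, (14) gives $\sqrt{n_j}\,b_{n_j}(h_j,X)\ge j-2$.

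Now $|b_n(h,X)|\le2\|h\|_\infty$, and $h_j$ is a uniform limit of $C^1$ functions $h$ with $|h|,|h'|\le1$. So the functionals $\sqrt n\,b_n(\cdot,X)$ are continuous on $C^1[0,1]$ and have unbounded norms. By the Banach–Steinhaus theorem, $\sqrt n\,b_n(h,X)$ is unbounded for some $h\in C^1[0,1]$. For $L>\|h'\|_\infty$, the same holds for the distortion function

$$g(x):=\frac{h(x)-h(0)+Lx}{h(1)-h(0)+L}.$$

Theorem 2.2 completes the proof. □

**Remark 3.4.** For the sequence $U$ in part (i), the weighted convergence assumed in [1, Theorem 2.5] fails for every weight exponent $\lambda>1$. Otherwise that theorem would give the left-hand side of (3) the same limit law as its linear part, contrary to (i). Nevertheless, Theorem 2.3 yields (3) for this sequence and every concave Lipschitz distortion function. Thus no improvement of the limit theorems for weighted empirical processes could lead to Theorem 2.3 through [1, Theorem 2.5]. ◇

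## 4. A bias inequality for random distribution functions

The next result makes no assumption on dependence.

**Theorem 4.1** (*Bias Inequality*). *Let $g$ be continuous on $[0,1]$ with $V(g)<\infty$. Let $Y$ be a random df and $Y'$ an independent copy. For every Borel set $T\subset\mathbb R$,*

$$\int_T\big|\mathbb Eg(Y(t))-g(\mathbb EY(t))\big|\,dt\le C\,V(g)\Big(\iint_{s,t\in T,\ s<t}\mathbb E\big(Y(s)-Y'(t)\big)_+^2\,ds\,dt\Big)^{1/2},$$

*where $C$ is a universal constant.*

We first treat two deterministic curves. For nondecreasing $G,\tilde G:\mathbb R\to[0,1]$ with $G\le\tilde G$, let

$$D(G,\tilde G)^2:=\iint_{s,t\in T,\ s<t}\big(\tilde G(s)-G(t)\big)_+^2\,ds\,dt.$$

**Lemma 4.2.** *With $I_t:=[G(t),\tilde G(t)]$ we have $\int_T|\Delta_g(I_t)|\,dt\le C_0V(g)D(G,\tilde G)$, where $C_0$ is universal.*

**Proof.** Assume $D:=D(G,\tilde G)<\infty$. Let $W(x)$ be the supremum of the square sums in Definition 2.1 over families inside $[0,x]$. Then $W$ is nondecreasing and $\omega_g([a,b])^2\le W(b)-W(a)$. Extend $W$ by constants outside $[0,1]$. Its Stieltjes measure $\mu$ has total mass $V(g)^2$, and $\omega_g(I)^2\le\mu(I)$ for every closed interval $I$.

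If $I_-,I_\circ,I_+$ are the left, middle and right halves of $I$, then

$$\Delta_g(I)=\Delta_g(I_-)+2\Delta_g(I_\circ)+\Delta_g(I_+).$$

Apply this identity repeatedly to the two intervals that touch the endpoints of $I$, as in a Whitney decomposition. Their second differences tend to $0$ by continuity. Step $k\ge0$ leaves behind at most six intervals, counted with multiplicity, each of length $2^{-k-1}|I|$. They lie in the set $I^{(k)}$ of points of $I$ at distance at least $2^{-k-2}|I|$ from both endpoints. Thus

$$|\Delta_g(I)|\le3|I|\sum_{k\ge0}2^{-k}\mu(I^{(k)})^{1/2}. \tag{19}$$

Put $\theta(t):=\int_T|I_s\cap I_t|^2ds$. For $s<t$ we have $|I_s\cap I_t|=(\tilde G(s)-G(t))_+$, so $\int_T\theta(t)\,dt=2D^2$. For $x\in(0,1)$ write $l_t:=x-G(t)$ and $r_t:=\tilde G(t)-x$, and let

$$T_j(x):=\{t\in T:\ l_t,r_t>0,\ 2^j\le r_t/l_t\le2^{j+1}\},\qquad j\in\mathbb Z.$$

If $s<t$ both lie in $T_j(x)$, then $r_t/r_s$ and $l_s/l_t$ are at least $1$, and their product is at most $2$. Consequently $|I_s\cap I_t|=l_t+r_s\ge\frac12\max(|I_s|,|I_t|)$, and

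$$\theta(t)\ge\tfrac14\,|T_j(x)|\,|I_t|^2\qquad\text{for }t\in T_j(x).$$

The sets $T_j(x)$ with rational $x$ cover $T^+:=\{t\in T:|I_t|>0\}$. Hence $0<\theta<\infty$ almost everywhere on $T^+$, and $\int_{T_j(x)}|I_t|^2/\theta(t)\,dt\le4$ for all $j$ and $x$.

If $t\in T^+$ and $x\in I_t^{(k)}$, then $t\in T_j(x)$ for one of the $2k+4$ indices $-k-2\le j\le k+1$. By Fubini's theorem,

$$\int_{T^+}\mu(I_t^{(k)})\frac{|I_t|^2}{\theta(t)}\,dt\le8(k+2)V(g)^2.$$

The Cauchy–Schwarz inequality now gives $\int_{T^+}|I_t|\,\mu(I_t^{(k)})^{1/2}dt\le4\sqrt{k+2}\,V(g)D$. Insert this into (19) and sum over $k$. □

**Proof of Theorem 4.1.** Denote the double integral in the statement by $\mathcal D^2$. We use the dyadic martingale of the quantile function $q_t$ of the random variable $Y(t)$. Note that $q_t(v)$ is nondecreasing in both $t$ and $v$. For $N=1,2,4,\dots$ put

$$G_{N,l}(t):=N\int_{(l-1)/N}^{l/N}q_t(v)\,dv,\qquad l=1,\dots,N.$$

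These functions are nondecreasing in $t$ and in $l$. The average $A_N(t):=N^{-1}\sum_lg(G_{N,l}(t))$ equals $g(\mathbb EY(t))$ for $N=1$, and tends to $\mathbb Eg(Y(t))$ as $N\to\infty$. For $N\ge2$,

$$A_N(t)-A_{N/2}(t)=\frac1N\sum_{l\text{ odd}}\Delta_g\big([G_{N,l}(t),G_{N,l+1}(t)]\big). \tag{20}$$

Fix $N$ and put $D_l:=D(G_{N,l},G_{N,l+1})$. By Jensen's inequality,

$$\frac1{N^2}\sum_{i<j}D(G_{N,i},G_{N,j})^2\le\mathcal D^2.$$

For $s<t$, the possibly empty intervals $(G_{N,l}(t),G_{N,l+1}(s))$, $i\le l<j$, are disjoint and contained in $(G_{N,i}(t),G_{N,j}(s))$. Therefore $D(G_{N,i},G_{N,j})^2\ge\sum_{i\le l<j}D_l^2$, and so

$$\sum_{l=1}^{N-1}\frac{l(N-l)}{N^2}\,D_l^2\le\mathcal D^2.$$

By (20), Lemma 4.2 and the Cauchy–Schwarz inequality,

$$\int_T|A_N-A_{N/2}|\,dt\le C_0V(g)\,\mathcal D\Big(\sum_{l=1}^{N-1}\frac1{l(N-l)}\Big)^{1/2}\le C_0V(g)\,\mathcal D\Big(\frac{2(1+\log N)}N\Big)^{1/2}.$$

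Summation over $N=2,4,8,\dots$ proves the theorem. □

## Appendix. Covariance estimates for the empirical df

Throughout, $(X_i)$ is a Newman sequence. The first lemma does not require $\Gamma(s,s)$ or $\Gamma(t,t)$ to be finite.

**Lemma A.1.** *Let $F$ be continuous at $s$, and let $\Gamma(s,t)<\infty$. Let $\varphi,\psi$ be Lipschitz on $[0,1]$, and suppose that the Lipschitz constant of $\varphi$ on the $\eta$-neighborhood of $F(s)$ tends to $0$ as $\eta\downarrow0$. Then $n\operatorname{Cov}(\varphi(F_n(s)),\psi(F_n(t)))\to0$.*

**Proof.** By (2) and (5), the weak law of large numbers holds for every Lipschitz function of $(X_i)$. Approximating $1_{(-\infty,s]}$ from both sides gives $F_n(s)\to F(s)$ in probability.

By (5) we may replace $\varphi$ by $x\mapsto\int_0^x|\varphi'|$ and $\psi$ by the identity. The quantity to be estimated is then the nonnegative sum

$$\sum_{j=1}^n\operatorname{Cov}\big(\varphi(F_n(s)),1_{\{X_j\le t\}}\big).$$

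Fix $m$, and let $A_j:=n^{-1}\sum_{i\le n,\,|i-j|>m}1_{\{X_i\le s\}}$. Again by (5),

$$\sum_{j=1}^n\operatorname{Cov}\big(\varphi(A_j),1_{\{X_j\le t\}}\big)\le\operatorname{Lip}(\varphi)\sum_{|k|>m}H_k(s,t).$$

The two sums over $j$ differ by at most

$$\sum_{j=1}^n\mathbb E|\varphi(F_n(s))-\varphi(A_j)|\le(2m+1)\,\mathbb EL_n,$$

where $L_n$ is the Lipschitz constant of $\varphi$ on $[F_n(s)-(2m+1)/n,F_n(s)]\cap[0,1]$. The variables $L_n$ are bounded and tend to $0$ in probability. Let $n\to\infty$ and then $m\to\infty$. □

The second lemma concerns $\Gamma_n(t):=\sum_{|k|<n}H_k(t,t)\ge n\operatorname{Var}F_n(t)$. A maximal function takes the place of the bounded density assumed in [3].

**Lemma A.2.** *Suppose that $p\in(1/2,3/4)$, or that $p=1/2$ and* (4) *holds. Then there is a constant $C$, depending only on $F$ and $p$, such that*

$$\int\Gamma_n(t)^p\,dt\le C\Big(1+\sum_{k=1}^{n-1}c_k^{2/3}\Big)^p\qquad\text{for all }n.$$

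**Proof.** Let $x>0$. Expanding $\mathbb P(t-x<X_1\le t,\ t<X_{1+k}\le t+x)\ge0$ and using $H_k(t-x,t+x)\ge0$, we find

$$H_k(t,t)\le H_k(t-x,t)+H_k(t,t+x)+\big(F(t)-F(t-x)\big)\big(F(t+x)-F(t)\big). \tag{21}$$

Put $m_k(t):=\int_0^\infty(H_k(t-x,t)+H_k(t,t+x))\,dx$, so that $\int m_k\le2c_k$. With $L(t):=(1+|t|)/2$, let

$$w(t):=\sup_{0<\ell\le L(t)}\frac{F(t+\ell)-F(t-\ell)}\ell+\frac{\sqrt{F(t)(1-F(t))}}{L(t)}.$$

Then $H_k(t,t)\le m_k(t)/\ell+w(t)^2\ell^2$ for every $\ell>0$. For $\ell\le L(t)$ this follows by averaging (21) over $x\in(0,\ell)$. For $\ell>L(t)$ it follows from $H_k(t,t)\le F(t)(1-F(t))$. Optimizing in $\ell$ gives, for almost every $t$,

$$\Gamma_n(t)\le F(t)(1-F(t))+4\,w(t)^{2/3}\sum_{k=1}^{n-1}m_k(t)^{2/3}.$$

Let $a:=2p/(3-2p)\in[1/2,1)$. Hölder's inequality, followed by Minkowski's inequality in $L^{3/2}$, yields

$$\int\Gamma_n^p\le\int\big(F(1-F)\big)^p+4^p\Big(\int w^a\Big)^{1-2p/3}\Big(\sum_{k=1}^{n-1}(2c_k)^{2/3}\Big)^p.$$

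It remains to check that the two integrals on the right are finite. By Chebyshev's inequality, the bound in (4) always holds with $\gamma=2$. In both cases of the lemma we thus have $\gamma p>1$ and $a(1+\gamma/2)>1$. This takes care of the first integral and of the second summand of $w$.

On $\{2^j\le1+|t|<2^{j+1}\}$, the first summand of $w$ is at most twice the Hardy–Littlewood maximal function of the measure $dF$ restricted to $\{1+|x|\ge2^{j-1}\}$. This measure has mass $O(4^{-j})$. By the weak $(1,1)$ inequality, the part of this region on which the summand exceeds $y$ has measure $O(\min(2^j,4^{-j}/y))$. Since $a<1$, the integral of its $a$th power over the region is $O(2^{j(1-3a)})$, which is summable in $j\ge0$. □
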